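# The Capacity of the Synchronous Hopfield Memory for Weak Probes: A Four-Thirds Law for Recall in Bounded Time

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We determine, up to a constant factor, how many memories a Hopfield network can hold and still recall one from a probe that barely resembles it. The network has n neurons, stores m ~ αn random memories by the outer-product rule, and is updated synchronously. The load α is fixed as n grows, and the positions of the probe's errors are independent of the memories. Suppose that a fraction ρ < 1/2 of the probe is wrong. If α is at most a constant times (1−2ρ)^{4/3}, then with high probability the network corrects all but a fraction O(α) of the components in a bounded number of steps, and keeps this accuracy forever. If ρ is near 1/2 and α is at least 2(1−2ρ)^{4/3}, nearly half the components are still wrong after any bounded number of steps. One-step analysis gives the exponent 2 instead. If a fraction β of the components is known and the rest are set to zero rather than guessed, the corresponding load is of order β^{2/3}. We also find the exact bounded-time capacity of the best local update rule on the same connection matrix. The plain threshold rule comes within a constant factor of it.**

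## I. Introduction to Recall from Weak Probes

An associative memory is meant to produce a whole record from a small part of it. Two numbers therefore describe its performance: how many records it holds, and how small a part will do. This paper concerns the exchange between them in Hopfield's memory [2].

McEliece, Posner, Rodemich, and Venkatesh [1] worked out the exchange for recall in one step. If a fraction $\rho$ of the probe is wrong, their capacity is $(1-2\rho)^2n/(2\log n)$. If a fraction $\beta$ is known and the other neurons are initially disabled, it is $\beta n/(2\log n)$. They argued that further steps remove the factors $(1-2\rho)^2$ and $\beta$, so that disabling gives no asymptotic advantage over guessing. They also proposed that, when a few residual errors are tolerated, one linear capacity serves for every $\rho<1/2$.

With $m=o(n)$ memories, any fixed $\rho<1/2$ gives an unbounded signal-to-noise ratio on the first step. The cost of a weak probe appears when $m\sim\alpha n$. For synchronous recall in a number of steps independent of $n$, we show that the attainable load has order

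$$\alpha\asymp(1-2\rho)^{4/3}\quad\text{with guessing},\qquad\qquad \alpha\asymp\beta^{2/3}\quad\text{with disabling}.$$

Equivalently, at small load a typical probe is recalled in bounded time out to a Hamming distance $(\frac12-\Theta(\alpha^{3/4}))n$. At that distance the signal-to-noise ratio of the first step tends to zero with $\alpha$. The network spends on the order of $\alpha^{-1/2}$ steps in states almost uncorrelated with the memory, and then finds it. Controlling this long transient is the main task of the paper.

Section II defines the model, and Section III reviews earlier work. Section IV explains the exponent informally. Section V collects three known tools, and Section VI contains the key lemmas. Section VII proves the main theorem and its converse. Section VIII finds the capacity of the best local rule. Section IX summarizes the results and their limits.

## II. The Memory, the Probe, and the Dynamics

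Let the memories $\mathbf x^{(1)},\dots,\mathbf x^{(m)}$ be independent and uniform in $\{\pm1\}^n$, with $m/n\to\alpha>0$. The one to be recalled is $\boldsymbol\xi=\mathbf x^{(1)}$. The others form the columns of an $n\times(m-1)$ matrix $X$. The connection matrix is

$$T=\boldsymbol\xi\boldsymbol\xi^\top+XX^\top-mI_n. \tag{2.1}$$

The *probe* has components $\mathbf x_0(i)=\chi_i\,\boldsymbol\xi(i)$. Here $\chi_i$ is $1$, $-1$, or $0$ according as component $i$ is right, wrong, or disabled. The $\chi_i$ are fixed before the memories are drawn, and

$$\frac1n\sum_i\chi_i\to\beta>0,\qquad \frac1n\sum_i\chi_i^2\to\nu .$$

We call

$$\lambda=\beta^2/\nu\in(0,1]$$

the *strength* of the probe. A probe with $\rho n$ errors and nothing disabled has $\lambda=(1-2\rho)^2$. If $\beta n$ components are known, guessing the rest gives $\lambda=\beta^2$, and disabling the rest gives $\lambda=\beta$.

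The *field* at time $t$ is $\mathbf h_t=T\mathbf x_t/n$. The synchronous Hopfield rule is

$$\mathbf x_{t+1}=\operatorname{sgn}\mathbf h_t,\qquad \operatorname{sgn}0=1. \tag{2.2}$$

Our converse covers more general rules. In a *local dynamics*, a neuron may use all the fields it has received, its own component of the probe, and private coin tosses:

$$\mathbf x_{t+1}(i)=f_t\big(\mathbf h_0(i),\dots,\mathbf h_t(i);\ \mathbf x_0(i),\omega(i)\big). \tag{2.3}$$

The $f_t$ do not depend on $n$. The $\omega(i)$ are independent and identically distributed, are independent of the memories, and take finitely many values over any finite number of steps. We allow two kinds of rules.

1. In an *analog* dynamics, every $f_t$ is continuous and grows at most linearly.
2. In a *threshold* dynamics, every $f_t$ takes the values $\pm1$ and is locally constant off finitely many hyperplanes of the form $h_s=\text{const}$.

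The second kind includes (2.2), with or without clamping of known components.

"With high probability" means with probability tending to one as $n\to\infty$, with $\alpha,\beta,\nu$ fixed. Unless stated otherwise, $c$, $C$, and the constants in $O(\cdot)$ are absolute.

## III. Earlier Work

Newman [3] proved that the memories are surrounded by energy barriers at small linear load. Komlós and Paturi [4] proved that at such loads every state within a small fixed radius of a memory is brought very close to it. Burshtein [5], [6] studied convergence in several steps from probes with random errors. To our knowledge, the rigorous recall results for weak probes require a large signal-to-noise ratio on the first step, that is, $\alpha$ small compared with $\lambda$. Much more is known about the energy landscape and the equilibrium [7]–[9], but those results do not say where a given probe goes.

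Physicists have long described the synchronous dynamics by a single neuron with Gaussian input and delayed feedback [10], [11]. These equations become difficult after a few steps. Amari and Maginu [12] replaced them by an approximate recursion that predicts a critical initial overlap, and such a threshold is seen in simulations [13]. We use the exact equations. We derive them from the state evolution theorem for approximate message passing [14], [15], in the form that allows $\pm1$ matrices [16], [17].

Our converse follows the optimality theory for first-order methods of Celentano, Montanari, and Wu [18], and especially the orthogonalization argument of Montanari and Wu [19]. Dudeja, Liu, and Ma [20] developed this theory for a spike in rotationally invariant noise, which is the setting obtained if our $X$ is made Gaussian. Lemma 5 and Theorem 2 should be read as adaptations of those ideas. The main new step here is Lemma 3, which shows that the unmodified rule (2.2) reaches the same scale as the best local rule.

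## IV. Heuristics for the Exponent

Let $N$ be standard normal, and put $\Psi(z)=E\operatorname{sgn}(z+N)$. Suppose the field is a multiple of $\boldsymbol\xi$ plus Gaussian crosstalk, with amplitude ratio $z$. For the probe, $z=\sqrt{\lambda/\alpha}$.

After thresholding, the signal has amplitude $\Psi(z)$. The state is now also correlated with the crosstalk, which returns with amplitude about $\Psi'(z)$. The ratio therefore becomes

$$\frac{\Psi(z)}{\Psi'(z)}=z+\frac{z^3}3+\frac{z^5}{3\cdot5}+\cdots. \tag{4.1}$$

The gain is cubic, and it comes from the fact that the signal is binary while the crosstalk is Gaussian. The same effect drives independent component analysis [21]. A small ratio $z$ needs on the order of $z^{-2}$ steps to become large.

Meanwhile, each step adds fresh crosstalk of amplitude $\sqrt\alpha$. After about $\alpha^{-1/2}$ steps this should carry the state away from where it began. Recall should win the race when $\alpha/\lambda\ll\alpha^{-1/2}$, that is, when $\alpha\ll\lambda^{2/3}$.

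This argument omits the influence of a neuron's past states on its own field. After $t$ steps that feedback has size $\alpha t$. Near capacity it reaches order $\alpha^{1/2}$, while the gain $z^3$ has order only $\alpha^{3/4}$. We shall prove that all the feedback coefficients are nonnegative, and use this to show that the effect of the feedback on the signal nearly cancels.

## V. Preparatory Lemmas

For a vector in $\mathbb R^n$, $\|\cdot\|$ denotes the root mean square of its components. For a random variable it denotes the $L^2$ norm. Euclidean length is written $|\cdot|$.

A finite list of random $n$-vectors *converges* to a list of random variables if the empirical law of its $n$ rows converges to their joint law in quadratic Wasserstein distance, in probability. This convergence is preserved by maps of linear growth that are almost surely continuous at the limit. We also use the standard fact that the operator norm of $X$ is at most $C\sqrt{n+m}$ with high probability.

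Write $\boldsymbol\zeta=(\boldsymbol\xi,\mathbf x_0,\boldsymbol\omega)$. This list is independent of $X$ and converges to $\zeta=(\xi,x_0,\omega)$. Here $x_0=\chi\xi$, the variables $\xi,\chi,\omega$ are independent, $E\chi=\beta$, and $E\chi^2=\nu$. Let $g=(g_0,g_1,\dots)$ be a sequence of independent standard normals, independent of $\zeta$.

**Lemma A:** Let $u_k=u_k(\zeta,g_0,\dots,g_{k-1})$, $0\le k\le K$, be orthonormal in $L^2$ and Lipschitz in $g$. Set $\mathbf u_k=u_k(\boldsymbol\zeta,\mathbf g_0,\dots,\mathbf g_{k-1})$ componentwise, where

$$\sqrt\alpha\,\mathbf v_k=\frac1nX^\top\mathbf u_k-\sum_{j<k}E[u_kg_j]\,\mathbf v_j,\qquad \mathbf g_k=X\mathbf v_k-\sqrt\alpha\,\mathbf u_k. \tag{5.1}$$

Then $(\boldsymbol\zeta,\mathbf g_0,\dots,\mathbf g_K)$ converges to $(\zeta,g_0,\dots,g_K)$.

*Proof:* This is a case of the state evolution theorem for rectangular matrices with independent entries [17, Sec. 2]. Apply it to $X/\sqrt n$, taking the map on the $(m-1)$-dimensional side to be multiplication by $\alpha^{-1/2}$. Orthonormality makes both covariance matrices of the theorem equal to the identity. Its correction coefficients are then $\sqrt\alpha$ and $E[\partial u_k/\partial g_j]=E[u_kg_j]$. ∎

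The next lemma is a weak form of the result of [4].

**Lemma B:** There is an absolute $\delta_0>0$ such that, for sufficiently small $\alpha$, the following holds with high probability. Every state in $\{\pm1\}^n$ with $\delta n\le\delta_0n$ wrong components is sent by (2.2) to a state with at most $(C\alpha+\delta/2)n$ wrong components.

*Proof:* Let $X_i$ be the rows of $X$. Use Hoeffding's inequality, a $\frac12$-net of at most $5^m$ unit vectors, and a union bound over sets $I$. With high probability,

$$\Big|\sum_{i\in I}\boldsymbol\xi(i)X_i\Big|^2\le C|I|\Big(m+\log\binom n{|I|}\Big)\quad\text{for all }I.$$

Apply this to the set of all indices and to the error set of a state $\mathbf x$. The vector $a=X^\top\mathbf x/n$ then satisfies $|a|^2\le C(\alpha+\delta^2\log(e/\delta))$.

The field at $i$ is $(1-2\delta)\boldsymbol\xi(i)+X_i\cdot a-(m/n)\mathbf x(i)$. For small $\delta_0$ and $\alpha$, an error at $i$ requires $|X_i\cdot a|\ge1/2$. The number of such $i$ is at most $4|Xa|^2\le Cn|a|^2$. Taking $\delta_0$ small gives the claim. ∎

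**Lemma C:** Let $F$ be a measurable function of finitely many $g_j$, with $|F|\le2$. Then

$$\nabla_\kappa EF(g+\kappa)=E[F(g+\kappa)\,g].$$

If $F$ vanishes outside a slab $|b\cdot g-v|\le w$ with $|b|\ge1$, then $E|F|\le Cw$ and $|E[Fg]|\le Cw$, whatever the value of $v$.

*Proof:* For the identity, differentiate the Gaussian density. For the bounds, condition on $N=b\cdot g/|b|$. For any unit vector $e$, the conditional mean of $|e\cdot g|$ is at most $1+|N|$. The function $(1+|z|)e^{-z^2/2}$ is bounded, and the slab confines $N$ to an interval of length at most $2w$. ∎

## VI. Key Lemmas

We first associate a one-neuron process with each local dynamics. Suppose the random variables $x_0,\dots,x_t$ have been defined. Let $u_0=x_0/\sqrt\nu,\ u_1,\dots,u_k$ be their Gram–Schmidt orthonormalization, skipping any variable that depends linearly on its predecessors. For $x$ in their span, define

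$$a_j(x)=E\big[x(g_j+\sqrt\alpha\,u_j)\big],\qquad h(x)=E[\xi x]\,\xi+\sum_{j\le k}a_j(x)(g_j+\sqrt\alpha\,u_j)-\alpha x. \tag{6.1}$$

Put $h_t=h(x_t)$ and $x_{t+1}=f_t(h_0,\dots,h_t;x_0,\omega)$.

By induction, $u_j$ is a function of $\zeta,g_0,\dots,g_{j-1}$. Suppose $u_j$ is the last basis element that occurs in $x$. Then $a_i(x)=0$ for $i>j$, and

$$h(x)=\sqrt\alpha\,E[xu_j]\,g_j+\text{a function of }\zeta,g_0,\dots,g_{j-1}. \tag{6.2}$$

Thus $h(x)$ has no atoms unless $x=0$. For both kinds of dynamics, it follows that $f_t$ is almost surely continuous at its arguments.

**Lemma 1:** For every local dynamics and every fixed $t$, the list $(\boldsymbol\zeta,\mathbf x_0,\dots,\mathbf x_t)$ converges to $(\zeta,x_0,\dots,x_t)$.

*Proof:* Form $\mathbf u_j$ from the vectors $\mathbf x_s$ by the linear combination that forms $u_j$ from the $x_s$. Define $\mathbf v_j$ and $\mathbf g_j$ from these by (5.1). We prove the following by induction on $k$.

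$(P_k)$: For every $\delta>0$ there is a system $\tilde u_0,\dots,\tilde u_k$ as in Lemma A such that $\|\tilde u_j-u_j\|\le\delta$ and, with high probability, $\|\tilde{\mathbf u}_j-\mathbf u_j\|\le\delta$ for all $j\le k$.

For $k=0$, take $\tilde u_0=u_0$. Assume $(P_k)$. By (5.1) and the operator norm bound, $\|\tilde{\mathbf g}_j-\mathbf g_j\|=O(\delta)$ with high probability. In this proof the constants may depend on $\alpha$ and $k$, but not on any Lipschitz constant. Since $\delta$ is arbitrary, Lemma A shows that $(\boldsymbol\zeta,\mathbf g_{\le k},\mathbf u_{\le k})$ converges to $(\zeta,g_{\le k},u_{\le k})$.

Equation (5.1) gives the identity

$$\frac1nXX^\top\mathbf u_j=\sum_{i\le j}a_i(u_j)(\mathbf g_i+\sqrt\alpha\,\mathbf u_i).$$

Suppose a state $\mathbf x_s$ converges jointly with the above list, and that its limit $x_s$ lies in the span of $u_0,\dots,u_k$. Then $\|\mathbf x_s-\sum_jE[x_su_j]\mathbf u_j\|\to0$. By (2.1), $\mathbf h_s$ converges jointly to $h_s$, and hence $\mathbf x_{s+1}$ converges jointly to $x_{s+1}$. Starting from $s=0$, we may repeat this up to and including the first state outside the span. If there is such a state, we obtain the joint convergence of $\mathbf u_{k+1}$.

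Now choose a Lipschitz function $\phi(\zeta,g_{\le k})$ with $\|\phi-u_{k+1}\|<\delta$. With high probability, $\|\phi(\boldsymbol\zeta,\mathbf g_{\le k})-\mathbf u_{k+1}\|\le\delta$. Use $(P_k)$ with an accuracy below $\delta$, fine enough that replacing $\mathbf g$ by $\tilde{\mathbf g}$ changes this vector by at most $\delta$. Orthonormalizing $\phi$ against $\tilde u_0,\dots,\tilde u_k$ changes it by $O(\delta)$ and keeps it Lipschitz. This proves $(P_{k+1})$, and the lemma follows. ∎

Lemmas 2–4 concern the Hopfield rule. Multiply all the $x_t,h_t,u_j,g_j$ by $\xi$. Since the fields have no atoms, the equations are unchanged except that now $\xi=1$ and $x_0=\chi$. We use this normalization for these three lemmas, and write

$$q_t=Ex_t,\qquad a_t=(a_j(x_t))_j,\qquad \hat x_t=(E[x_tu_j])_j,\qquad r_t=a_t\cdot e_0,$$

where $e_0,e_1,\dots$ are the coordinate vectors. Thus $q_t$ is the limiting overlap with the memory, and

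$$a_t=\sqrt\alpha\,\hat x_t+E[x_tg]. \tag{6.3}$$

**Lemma 2:** The vectors $a_0,a_1,\dots$ are linearly independent, and $q_t,r_t\ge0$. Moreover,

$$h_t=q_t+a_t\cdot g+\alpha\sum_{s<t}R_{ts}x_s,\qquad\text{where }R_{ts}\ge0\text{ and }R_{ts}\,r_s\le r_t. \tag{6.4}$$

*Proof:* Suppose $x_0,\dots,x_t$ are linearly independent. Then the last nonzero coordinate of $a_t$ has index $t$. By (6.2), $x_{t+1}$ is not a function of $\chi,g_0,\dots,g_{t-1}$, so it is outside the span of $x_0,\dots,x_t$. This proves the first assertion by induction.

The other assertions hold at $t=0$, where $q_0=\beta$ and $a_0=\sqrt{\alpha\nu}\,e_0$. Suppose they hold before time $t$. Iterating (6.4) gives

$$x_t=F(q_0+a_0\cdot g,\ \dots,\ q_{t-1}+a_{t-1}\cdot g;\ \chi), \tag{6.5}$$

where $F$ is nondecreasing in every argument. Off finitely many hyperplanes, $F$ changes sign when all its arguments do.

Let $\bar F(k_0,\dots,k_{t-1})$ be the expectation of (6.5) with each $q_s$ replaced by $k_s$. It is nondecreasing, and it is smooth because the $a_s$ are linearly independent. Let $G_{ts}\ge0$ be its partial derivatives at $(q_0,\dots,q_{t-1})$. Lemma C gives $E[x_tg]=\sum_{s<t}G_{ts}a_s$, so

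$$a_t=\sqrt\alpha\,\hat x_t+\sum_{s<t}G_{ts}a_s. \tag{6.6}$$

Define $R_{tt}=1$ and $R_{ts}=\sum_{s\le j<t}G_{tj}R_{js}\ge0$. Then $a_t=\sqrt\alpha\sum_{s\le t}R_{ts}\hat x_s$, and therefore

$$\sqrt\alpha\sum_ja_j(x_t)u_j=\alpha\sum_{s\le t}R_{ts}x_s.$$

The term $s=t$ cancels the term $-\alpha x_t$ in (6.1). This gives the formula for $h_t$.

With all $k_s=0$, the conditional mean of $F$ given $\chi$ is odd and nondecreasing in $\chi$. Since $E\chi>0$, we get $q_t\ge\bar F(0)\ge0$. Two nondecreasing functions of $\chi$ have nonnegative covariance, so $E[x_tu_0]\ge q_tEu_0\ge0$. The coordinate of index $0$ in (6.6) now gives

$$r_t\ge\sum_{j<t}G_{tj}r_j\ge\sum_{s\le j<t}G_{tj}R_{js}r_s=R_{ts}r_s\ge0 .$$

This completes the induction. ∎

We can now follow the network through its long transient.

**Lemma 3:** There is an absolute $\epsilon>0$ with the following property. If $\lambda\ge(5/\epsilon)\alpha^{3/2}$, then $q_t\ge\frac\epsilon2|a_t|$ for some $t\le4\alpha/\lambda$.

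*Proof:* Put

$$p_t=q_t/r_t,\qquad b_t=a_t/r_t,\qquad \ell_t=b_t\cdot e_1 .$$

Then $b_t\cdot e_0=1$, $b_0=e_0$, and $p_0^2=\lambda/\alpha\ge5\sqrt\alpha/\epsilon$. If $p_0>\epsilon$ we are done, so suppose $p_0\le\epsilon$.

Call $t$ *early* if $(t+1)\sqrt\alpha\le\epsilon$ and $p_s\le\epsilon$ for all $s\le t$. We show by induction that every early $t$ satisfies

$$\tfrac12\le r_{t+1}\le1, \tag{6.7}$$

$$|b_{t+1}-b_t|\le3\sqrt\alpha,\qquad \ell_{t+1}-\ell_t\ge\tfrac12\sqrt\alpha, \tag{6.8}$$

$$\tfrac14p_t^3\le p_{t+1}-p_t\le\tfrac12p_t^3. \tag{6.9}$$

The constants below do not depend on $\epsilon$, which is chosen small at the end. Let $t$ be early, and assume these statements at all earlier times. Then

$$|b_t-e_0|\le3\epsilon,\qquad \beta\le\sqrt\lambda\le p_0\le p_t,\qquad \alpha(t+1)\le\epsilon\sqrt\alpha\le\epsilon p_t^2. \tag{6.10}$$

*1) Separating the feedback.* Write $y_s=p_s+b_s\cdot g$. Dividing (6.4) by $r_t$ gives

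$$x_{t+1}=\operatorname{sgn}\Big(y_t+\theta u_0+\sum_{1\le s<t}\theta_sx_s\Big), \tag{6.11}$$

where $0\le\theta\le\alpha\sqrt\nu/r_0=\sqrt\alpha$ and $0\le\theta_s\le\alpha/r_s\le2\alpha$. Set

$$\bar x=\operatorname{sgn}(y_t+\theta u_0),\qquad d=x_{t+1}-\bar x .$$

As in (6.5), $d=D(y_0,\dots,y_t;\chi)$ for a function $D$ that is odd almost everywhere and nondecreasing in $y_0,\dots,y_{t-1}$. It vanishes unless $|y_t+\theta u_0|\le2\alpha t$. Lemma C, applied conditionally on $\chi$, gives

$$E\big[\,|d|\ \big|\ \chi\big]\le C\alpha t,\qquad |E[dg]|\le C\alpha t. \tag{6.12}$$

*2) The crosstalk.* Let $\psi(z)=\Psi(z/|b_t|)$. Then

$$E\bar x=E\psi(p_t+\theta u_0),\qquad E[\bar xg]=Kb_t,\qquad K=E\psi'(p_t+\theta u_0)=\sqrt{2/\pi}+O(\epsilon).$$

We have $Eu_0=\sqrt\lambda=p_0\sqrt\alpha$, $Eu_0^2=1$, and $|\psi|,|\psi'|\le1$. Hence

$$|E[x_{t+1}u_0]|\le\sqrt\lambda+\theta+C\alpha t\le C\sqrt\alpha. \tag{6.13}$$

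By (6.3), $a_{t+1}=Kb_t+w$, where $w=\sqrt\alpha\,\hat x_{t+1}+E[dg]$. By (6.12) and (6.13), the coordinate $w_0=w\cdot e_0$ is $O(\alpha(t+1))$. Therefore

$$r_{t+1}=K+w_0=\sqrt{2/\pi}+O(\epsilon), \tag{6.14}$$

which gives (6.7). Also,

$$r_{t+1}(b_{t+1}-b_t)=w-w_0b_t=\sqrt\alpha\,\big(\hat x_{t+1}+O(\epsilon)\big), \tag{6.15}$$

with the error measured in Euclidean length. Since $|\hat x_{t+1}|=1$, the first part of (6.8) follows.

The argument of the sign in (6.11) is within $O(\epsilon)$ of $g_0$ in $L^2$. Splitting on whether $|g_0|\le\epsilon^{2/3}$ and using Chebyshev's inequality, we get $\|x_{t+1}-\operatorname{sgn}g_0\|=O(\epsilon^{1/3})$. The same holds for $x_1$, and (6.13) at time $0$ gives $\|u_1-x_1\|=O(\sqrt\alpha)$. Thus

$$\hat x_{t+1}\cdot e_1=E[x_{t+1}u_1]=1-O(\epsilon^{1/3}).$$

Together with (6.15), this proves the second part of (6.8).

*3) The signal without the feedback.* Let $\varphi(p,v)=\psi(p+v)-p\,\psi'(p+v)$. Then

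$$r_{t+1}(p_{t+1}-p_t)=q_{t+1}-p_tr_{t+1}=E\varphi(p_t,\theta u_0)+Ed-p_tw_0. \tag{6.16}$$

Taylor expansion gives $\varphi(p_t,0)=\sqrt{2/\pi}\,(\frac13+O(\epsilon))\,p_t^3$. With $v=\theta/\sqrt\nu$,

$$E\varphi(p,\theta u_0)-\varphi(p,0)=\frac\nu2\big[\varphi(p,v)+\varphi(p,-v)-2\varphi(p,0)\big]+\frac\beta2\big[\varphi(p,v)-\varphi(p,-v)\big].$$

For $0\le p\le1$, the derivatives $\partial_v\varphi$ and $\partial_p\partial_v^2\varphi$ are bounded uniformly in $v$. The first bracket vanishes at $p=0$, so it is $O(pv^2)$. The second is $O(v)$. Since $\nu v^2\le\alpha$ and $\beta v\le\sqrt{\lambda\alpha}=\alpha p_0$, we conclude that

$$E\varphi(p_t,\theta u_0)=\varphi(p_t,0)+O(\alpha p_t). \tag{6.17}$$

*4) The effect of the feedback on the signal.* It remains to estimate $Ed$, for which (6.12) is too weak. If $t\le1$, then $d=0$. Otherwise, define

$$\Delta(\kappa)=ED\big(b_0\cdot(g+\kappa),\ \dots,\ b_t\cdot(g+\kappa);\ \chi\big).$$

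For every $\kappa$ and $\chi$, the integrand is supported on a slab of half-width $2\alpha t$. Lemma C gives $|\nabla\Delta|\le C\alpha t$ everywhere. At $\kappa=0$, the conditional mean given $\chi$ is odd in $\chi$ and is $O(\alpha t)$. Hence $|\Delta(0)|\le C\alpha t\beta$, and

$$|\Delta(\kappa)|\le C\alpha t\,(\beta+|\kappa|). \tag{6.18}$$

We now enclose the history $p_0,\dots,p_t$ between two histories produced by shifting $g$. Put

$$\kappa^+=p_te_0,\qquad \kappa^-=p_te_0+\frac{p_t^3}{\sqrt\alpha}\,(e_1-\ell_te_0).$$

For $s\le t$, the inductive hypotheses (6.8) and (6.9) give

$$b_s\cdot\kappa^-=p_t-\frac{p_t^3}{\sqrt\alpha}(\ell_t-\ell_s)\ \le\ p_t-\tfrac12p_t^3(t-s)\ \le\ p_s\ \le\ p_t=b_s\cdot\kappa^+ .$$

At $s=t$ all these quantities are equal. Since $D$ is nondecreasing in $y_0,\dots,y_{t-1}$, it follows that

$$\Delta(\kappa^-)\le Ed\le\Delta(\kappa^+).$$

By (6.18) and (6.10),

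$$|Ed|\le C\alpha t\,p_t+C\sqrt\alpha\,t\,p_t^3=O(\epsilon p_t^3).$$

By (6.10), the term $p_tw_0$ in (6.16) and the error in (6.17) are also $O(\epsilon p_t^3)$. Using (6.14), we obtain

$$p_{t+1}-p_t=\big(\tfrac13+O(\epsilon)\big)\,p_t^3 .$$

For small $\epsilon$ this proves (6.9) and completes the induction.

*5) Counting steps.* For early $t$, (6.9) implies $p_{t+1}^{-2}\le p_t^{-2}-\frac14$. So the integers $0\le t\le4/p_0^2$ cannot all be early. Each of them satisfies $(t+1)\sqrt\alpha\le5\sqrt\alpha/p_0^2\le\epsilon$. The first one that is not early must therefore have $p_t>\epsilon$. At that time $|b_t|\le2$ by (6.8), so $q_t/|a_t|=p_t/|b_t|\ge\epsilon/2$. ∎

Once the signal is comparable to the crosstalk, a much rougher estimate suffices.

**Lemma 4:** Let $z_t=q_t/|a_t|$. For sufficiently small $\alpha$, uniformly in $t$,

$$q_{t+1}=\Psi(z_t)+O(\alpha^{1/6}),\qquad |a_{t+1}|=\Psi'(z_t)+O(\alpha^{1/6}).$$

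*Proof:* Put $L_t=\max(q_t,|a_t|)$. Assume that $L_t\ge\sqrt\alpha\,\|x_t\|$, which is true at $t=0$. By (6.1),

$$\|h_t-(q_t+a_t\cdot g)\|\le\sqrt\alpha\,|a_t|+\alpha\|x_t\|\le2\sqrt\alpha\,L_t .$$

The density of $q_t+a_t\cdot g$ is at most $C/L_t$ on $[-L_t/2,L_t/2]$. Split on whether this variable is within $\alpha^{1/3}L_t$ of zero. Its sign then differs from that of $h_t$ with probability $O(\alpha^{1/3})$, so

$$\|x_{t+1}-\operatorname{sgn}(q_t+a_t\cdot g)\|=O(\alpha^{1/6}).$$

Both estimates now follow from (6.3) and Bessel's inequality. Finally, $\max(\Psi,\Psi')\ge1/2$ on $[0,\infty)$. Thus $L_{t+1}\ge1/4\ge\sqrt\alpha$, and the assumption persists. ∎

For the converse we return to general local dynamics, with $\xi$ uniform on $\{\pm1\}$. For $S\ge0$, let $Y=S\xi+\sqrt S\,N$, with $N$ independent of $\zeta$. Define

$$M(S)=E\operatorname{Var}(\xi\mid x_0,Y),\qquad J(S)=1+S-(1+S)^2M(S). \tag{6.19}$$

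The function $M$ is nonincreasing. For a given dynamics, define recursively

$$\sqrt\alpha\,\sigma_k=E\Big[u_k\Big(\xi-\sum_{j<k}\sigma_jg_j\Big)\Big],\qquad \eta_k=g_k+\sigma_k\xi,\qquad S_k=\sum_{j<k}\sigma_j^2 .$$

Let $\mathcal F_k$ be generated by $x_0,\omega,\eta_0,\dots,\eta_{k-1}$. The sum $\sum_{j<k}\sigma_j\eta_j$ is a sufficient statistic for these Gaussian observations, so $E\operatorname{Var}(\xi\mid\mathcal F_k)=M(S_k)$.

**Lemma 5:** Each $u_k$ is $\mathcal F_k$-measurable. If $S>0$ and $J(S)\le\alpha S$, then $S_k\le S$ for all $k$, and for all $t$

$$\|x_t-\xi\|^2\ge M(S),\qquad |E[\xi x_t]|\le\|x_t\|\sqrt{1-M(S)}. \tag{6.20}$$

*Proof:* Substituting the definition of $\sigma_k$ in (6.1) gives

$$h(u_k)=\sqrt\alpha\,\eta_k+\sum_{j<k}E[u_kg_j]\,(\eta_j+\sqrt\alpha\,u_j). \tag{6.21}$$

If $u_0,\dots,u_k$ are $\mathcal F_k$-measurable, the field of every state in their span is therefore $\mathcal F_{k+1}$-measurable. So is $u_{k+1}$. This proves the first assertion.

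We have $S_0=0$. Suppose $S_k\le S$. Take another independent standard normal $g'$, put $\sigma'=\sqrt{S-S_k}$, and let $\mathcal G$ be generated by $\mathcal F_k$ and $\eta'=g'+\sigma'\xi$. Consider

$$Z=\xi-\sum_{j<k}\sigma_jg_j-\sigma'g'=(1+S)\xi-\sum_{j<k}\sigma_j\eta_j-\sigma'\eta' .$$

The first expression gives $EZ^2=1+S$. The second gives $E\operatorname{Var}(Z\mid\mathcal G)=(1+S)^2M(S)$. Hence $\|E[Z\mid\mathcal G]\|^2=J(S)$.

Since $E[u_jg_i]=0$ for $i\ge j$, we have $E[u_jZ]=\sqrt\alpha\,\sigma_j$ for all $j\le k$. These $u_j$ are orthonormal and $\mathcal G$-measurable. Bessel's inequality gives

$$\alpha S_{k+1}=\sum_{j\le k}\big(E[u_jZ]\big)^2\le\|E[Z\mid\mathcal G]\|^2=J(S)\le\alpha S. \tag{6.22}$$

Thus $S_k\le S$ for all $k$. Each $x_t$ is measurable with respect to some $\mathcal F_k$, and (6.20) follows. ∎

**Lemma 6:** As $S\to0$, uniformly in $\beta$ and $\nu$,

$$J(S)=\big(\lambda+\tfrac23S^3\big)\big(1+O(S)\big),\qquad 1-M(S)\le\lambda+S+O(S^2).$$

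*Proof:* Let $M_0(S)=E\operatorname{Var}(\xi\mid Y)$ and $\tau=E[\xi\mid Y]=\tanh Y$. Taylor expansion gives

$$1-M_0(S)=E\tau^2=E\tanh(S+\sqrt S\,N)=S-S^2+\tfrac53S^3+O(S^4).$$

Consequently $(1+S)^{-1}-M_0(S)=\frac23S^3+O(S^4)$.

Let $\mu=E[\xi\mid x_0]=\beta x_0/\nu$, so that $E\mu^2=\lambda$. The pair $(x_0,Y)$ has density $1+\mu\tau$ with respect to the product of its marginals, and $E[\xi\mid x_0,Y]=(\mu+\tau)/(1+\mu\tau)$. Write $E_\otimes$ for expectation under the product law. Both marginals are symmetric, so

$$M_0(S)-M(S)=E_\otimes\frac{\mu^2(1-\tau^2)^2}{1+\mu\tau}=E_\otimes\frac{\mu^2(1-\tau^2)^2}{1-\mu^2\tau^2}.$$

This lies between $\lambda(1-2E\tau^2)$ and $\lambda$. Both claims follow, since $J(S)=(1+S)^2[(1+S)^{-1}-M(S)]$. ∎

## VII. The Main Theorem

**Theorem 1:** There are absolute constants $c,C,\lambda_0>0$ with the following properties. In the model of Section II, let $m/n\to\alpha>0$, and let the probe have strength $\lambda$.

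1) If $\alpha\le c\lambda^{2/3}$, then with high probability the synchronous Hopfield state $\mathbf x_t$ differs from $\boldsymbol\xi$ in at most $C\alpha n$ components, simultaneously for all

$$t\ge C\Big(\frac\alpha\lambda+\log\frac1\alpha\Big).$$

2) If $\lambda\le\lambda_0$ and $\alpha\ge2\lambda^{2/3}$, then for every fixed $t\ge1$, with high probability, $\mathbf x_t$ differs from $\boldsymbol\xi$ in at least $\frac12(1-\lambda^{1/6})n$ components. This holds for the synchronous Hopfield rule and for every other threshold dynamics.

*Proof:* 1) The hypothesis gives $\alpha\le c$ and $\lambda\ge c^{-3/2}\alpha^{3/2}$. For small $c$, Lemma 3 provides a time $t\le4\alpha/\lambda$ with $z_t\ge\epsilon/2$.

Choose an absolute $z^*$ with $\Psi(z^*)>1-\delta_0$, where $\delta_0$ comes from Lemma B. On $[\epsilon/2,z^*]$ the function $\Psi'$ is bounded below. If $c$ is small enough, Lemma 4 and (4.1) give

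$$z_{t+1}\ge z_t+\epsilon^3/48$$

whenever $z_t$ is in this interval. After an absolutely bounded number of further steps we have $z_t>z^*$, and then $q_{t+1}>1-2\delta_0$.

The time reached so far does not depend on $n$. By Lemma 1, with high probability the network has fewer than $\delta_0n$ errors at that time. Lemma B applies to all such states at once. It reduces the error fraction to $O(\alpha)$ in $O(\log(1/\alpha))$ more steps, and keeps it there at every later time.

2) Take $S=3\lambda/(2\alpha)\le\frac34\lambda^{1/3}$. Then $\frac23S^3\le\frac9{32}\lambda$. For small $\lambda_0$, Lemma 6 gives

$$J(S)\le\tfrac32\lambda=\alpha S,\qquad 1-M(S)<\lambda^{1/3}.$$

By Lemma 5, $|E[\xi x_t]|<\lambda^{1/6}$ for every $t$. By Lemma 1, the fraction of wrong components converges to $(1-E[\xi x_t])/2$. ∎

The term $\alpha/\lambda$ in the recall time is necessary. Suppose, in case 1), that $\lambda\le\epsilon^2\alpha/2$. The upper bound in (6.9) gives $p_{t+1}^{-2}\ge p_t^{-2}-1$ at early times. For $t\le\alpha/(2\lambda)$ it follows that $q_t\le p_t\le\sqrt{2\lambda/\alpha}$. At the load $\alpha=c\lambda^{2/3}$, recall from a weak probe therefore takes on the order of $\alpha^{-1/2}$ steps.

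## VIII. Extension to the Best Local Dynamics

If the neurons may be analog and may remember their past fields, the bound of Lemma 5 is attained. With $J$ as in (6.19), define

$$\alpha_*(\beta,\nu)=\inf_{S>0}\frac{J(S)}S .$$

**Theorem 2:** In the model of Section II, let $m/n\to\alpha>0$ and $\lambda<1$.

1) If $\alpha<\alpha_*$, then for every $\delta>0$ there are an analog local dynamics and a fixed time $t$ such that $\|\mathbf x_t-\boldsymbol\xi\|\le\delta$ with high probability.

2) If $\alpha>\alpha_*$, there is a $\delta>0$ such that, for every local dynamics and every fixed $t$, $\|\mathbf x_t-\boldsymbol\xi\|\ge\delta$ with high probability.

3) As $\lambda\to0$, uniformly in $\beta$ and $\nu$,

$$\alpha_*\sim(9/2)^{1/3}\,\lambda^{2/3}.$$

*Proof:* 1) We have $S_1=\lambda/\alpha>0$. For $k\ge1$, choose

$$x_k=E\Big[\xi-\sum_{j<k}\sigma_jg_j\ \Big|\ \mathcal F_k\Big]=(1+S_k)E[\xi\mid\mathcal F_k]-\sum_{j<k}\sigma_j\eta_j .$$

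By (6.21), $\eta_0,\dots,\eta_{k-1}$ are linear combinations of the earlier fields and states. Thus, for each value of $x_0$, the state $x_k$ is a Lipschitz function of $h_0,\dots,h_{k-1}$. This is an analog local dynamics.

As in Lemma 5, $\|x_k\|^2=J(S_k)$, while the projection of $x_k$ on $u_0,\dots,u_{k-1}$ has squared norm $\alpha S_k<J(S_k)$. So $x_k$ supplies a new basis element $u_k$. With $S=S_k$, Bessel's inequality in (6.22) is then an equality, and

$$S_{k+1}=J(S_k)/\alpha\ge(\alpha_*/\alpha)\,S_k .$$

Hence $S_k\to\infty$ and $M(S_k)\to0$. At a sufficiently late step, use the state $E[\xi\mid\mathcal F_k]$ in place of $x_k$, and apply Lemma 1.

2) There is a finite $S>0$ with $J(S)\le\alpha S$. Since $\lambda<1$, we have $M(S)>0$. Apply Lemmas 5 and 1.

3) Let $J_0$ be defined like $J$, with $M_0$ in place of $M$. Then

$$J(S)\ge J_0(S)=\|(1+S)\tanh Y-Y\|^2>0\qquad(S>0).$$

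The function $J_0$ is continuous, and $J_0(S)/S\to1$ as $S\to\infty$ because $M_0$ decays exponentially. So on any half-line $S\ge S'>0$, the ratio $J(S)/S$ has a positive lower bound that does not depend on the probe.

For small $S$, Lemma 6 gives $J(S)/S=(\lambda/S+\frac23S^2)(1+O(S))$. The first factor is least at $S=(3\lambda/4)^{1/3}$, where it equals $(9/2)^{1/3}\lambda^{2/3}$. Let $\lambda\to0$ and then $S'\to0$. ∎

## IX. Summary and Open Problems

The table gives the attainable load $m/n$ for weak probes and recall in a bounded number of synchronous steps. The limit $n\to\infty$ is taken first. The Hopfield rule is allowed an error fraction $O(\alpha)$, while the best local rule makes the error arbitrarily small.

| Probe | Factor in the one-step capacity of [1] | Hopfield rule, up to constants | Best local rule, asymptotically |
|---|---|---|---|
| Fraction $\rho$ wrong | $(1-2\rho)^2$ | $(1-2\rho)^{4/3}$ | $(9/2)^{1/3}(1-2\rho)^{4/3}$ |
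| Fraction $\beta$ known, rest disabled | $\beta$ | $\beta^{2/3}$ | $(9/2)^{1/3}\beta^{2/3}$ |

Within this setting, three design questions raised in [1] have the following answers.

1. Iteration reduces the cost of a weak probe but does not remove it. No positive load works for every $\rho<1/2$.
2. Disabling the unknown components is better than guessing them, by a factor of order $\beta^{-2/3}$ in load.
3. Once they are disabled, clamping the known components can gain at most a constant factor. The same is true of any other local rule.

Several questions remain open. Our converse does not exclude recall after a number of steps that grows with $n$. We have not treated updates of one neuron at a time, or loads such as $m=n/(2\log n)$ with a probe whose strength tends to zero with $n$. Finally, we have found the exponent for the Hopfield rule but not its constant. We expect a sharp threshold at a definite value of $\alpha/\lambda^{2/3}$, determined by a limit of (6.4) on the time scale $\alpha^{-1/2}$.

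## References

[1] R. J. McEliece, E. C. Posner, E. R. Rodemich, and S. S. Venkatesh, "The capacity of the Hopfield associative memory," *IEEE Trans. Inform. Theory*, vol. IT-33, pp. 461–482, 1987.

[2] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities," *Proc. Nat. Acad. Sci. USA*, vol. 79, pp. 2554–2558, 1982.

[3] C. M. Newman, "Memory capacity in neural network models: Rigorous lower bounds," *Neural Networks*, vol. 1, pp. 223–238, 1988.

[4] J. Komlós and R. Paturi, "Convergence results in an associative memory model," *Neural Networks*, vol. 1, pp. 239–250, 1988.

[5] D. Burshtein, "Nondirect convergence radius and number of iterations of the Hopfield associative memory," *IEEE Trans. Inform. Theory*, vol. 40, pp. 838–847, 1994.

[6] D. Burshtein, "Long-term attraction in higher order neural networks," *IEEE Trans. Neural Networks*, vol. 9, pp. 42–50, 1998.

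[7] J. Feng, M. Shcherbina, and B. Tirozzi, "On the critical capacity of the Hopfield model," *Commun. Math. Phys.*, vol. 216, 2001.

[8] M. Stojnic, "Capacity of the Hebbian-Hopfield network associative memory," arXiv:2403.01907, 2024.

[9] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, and J.-C. Mourrat, "Free energy of the Hopfield model," arXiv:2611.03306, 2026.

[10] E. Gardner, B. Derrida, and P. Mottishaw, "Zero temperature parallel dynamics for infinite range spin glasses and neural networks," *J. Physique*, vol. 48, pp. 741–755, 1987.

[11] A. C. C. Coolen, "Statistical mechanics of recurrent neural networks II: Dynamics," in *Handbook of Biological Physics*, vol. 4. Amsterdam: Elsevier, 2001.

[12] S. Amari and K. Maginu, "Statistical neurodynamics of associative memory," *Neural Networks*, vol. 1, pp. 63–73, 1988.

[13] B. M. Forrest, "Content-addressability and learning in neural networks," *J. Phys. A*, vol. 21, pp. 245–255, 1988.

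[14] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, vol. 325, pp. 333–366, 2014.

[15] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inform. Theory*, vol. 57, pp. 764–785, 2011.

[16] M. Bayati, M. Lelarge, and A. Montanari, "Universality in polytope phase transitions and message passing algorithms," *Ann. Appl. Probab.*, vol. 25, pp. 753–822, 2015.

[17] T. Wang, X. Zhong, and Z. Fan, "Universality of approximate message passing algorithms and tensor networks," *Ann. Appl. Probab.*, vol. 34, 2024.

[18] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *Proc. Conf. Learning Theory*, 2020.

[19] A. Montanari and Y. Wu, "Statistically optimal first-order algorithms: A proof via orthogonalization," *Information and Inference*, vol. 13, 2024.

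[20] R. Dudeja, S. Liu, and J. Ma, "Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise," arXiv:2405.18081, 2024.

[21] A. Hyvärinen and E. Oja, "A fast fixed-point algorithm for independent component analysis," *Neural Computation*, vol. 9, pp. 1483–1492, 1997.
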